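\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bone}{\mathbf{1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\cov}{Cov}

\title[A converse to Cochran's independence theorem]{A converse to Cochran's independence theorem for designs with an intercept}
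\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
If the rows of a random matrix $\bX$ are i.i.d.\ Gaussian and $\bB$ is an orthogonal projection, then $\bX^\top\bB\bX$ and $\bX^\top(\bI-\bB)\bX$ are independent. This part of Cochran's theorem underlies the analysis of variance, and it is the finite-dimensional source of free Poisson thinning. We determine all laws of i.i.d.\ rows with this property when $\bB\ne\bI$ fixes the constant vector, that is, for every linear model with an intercept. No moments or densities are assumed. Either the rows are Gaussian, or $\bB$ averages disjoint pairs of observations and each row has the form $Yv+Z$, where $v$ is a fixed vector, $Y$ is a discrete Gaussian variable on $4\Z+1$, and $Z$ is an independent centred Gaussian vector. If the rows are not concentrated on a line, the classification holds for all symmetric $\bB\ne\bI$ fixing the constant vector, so that idempotency becomes a conclusion. In particular, independence of the absolute value of the mean and the variance of an i.i.d.\ sample characterizes the normal law for every sample size $n\ge3$, but not for $n=2$.
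\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Let $X=(X_1,\ldots,X_n)^\top$ have i.i.d.\ coordinates and let $\bB$ be an orthogonal projection of $\R^n$. The total sum of squares of $X$ is the sum of a fitted part $X^\top\bB X$ and a residual part $X^\top(\bI-\bB)X$. The two parts are computed from the same observations, and in general they are dependent. For Gaussian data, however, they are independent \cite{cochran}. Craig's theorem \cite{craig,ogawa} adds that, for standard Gaussian data, only projections have this property among symmetric matrices. Both facts persist when $X$ is replaced by an $n\times m$ matrix $\bX$ with i.i.d.\ rows.

Mukherjee \cite{mukherjee} observed that, as $m/n\to1$, this decomposition becomes a free analogue of Poisson thinning, and he characterized the limit in two directions \cite[Theorem~4.4]{mukherjee}. Freeness of the two parts determines the weight when the thinned variable is known, and it determines the thinned variable when the weight is known. At finite $n$, the first direction is Craig's theorem. The second raises the following question: \emph{does independence of the two parts force the data to be Gaussian?} The limit cannot decide this, because asymptotic freeness holds for a large class of entry distributions \cite[Proposition~3.8]{mukherjee}.

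We answer the question for every projection $\bB\ne\bI$ with $\bB\bone=\bone$, where $\bone=(1,\ldots,1)^\top$. This covers all regression and analysis-of-variance designs with an intercept. Theorems~\ref{thm:one} and~\ref{thm:main} show that the rows must be Gaussian, with exactly one family of exceptions. In the exceptional case $\bB$ is a matched-pairs design and, up to scaling and added centred Gaussian noise, the data satisfy
\[
    \P(X_1=y)\propto e^{ty^2},\qquad y\in4\Z+1,
\]
for some $t<0$. We call these \emph{theta laws}. Some of them have analytic log-concave densities, so smoothness assumptions do not remove the exception. When the rows are not concentrated on a line, we need only assume that $\bB\neq\bI$ is symmetric with $\bB\bone=\bone$. The law of the data and the idempotency of $\bB$ are then characterized together.

The closest earlier result is the theorem that independence of the sample mean and the sample variance characterizes the normal law. It is due to Geary \cite{geary} and Lukacs \cite{lukacs42}, and to Kawata and Sakamoto \cite{ks} without moment assumptions. Extensions to other linear and quadratic statistics can be found in \cite{lukacs52,klr}. In these results one of the statistics is linear, which gives a differential equation for the characteristic function. Both of our statistics are quadratic. The simplest instance, Corollary~\ref{cor:geary}, says that the sign of the mean may be discarded in Geary's theorem precisely when $n\ge3$. The converse of the other half of Cochran's theorem, which concerns the chi-square law of a single form, is a different problem and is not treated here; see \cite{ruben,el}.

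The proof starts from the fact that independence survives a quadratic exponential tilt. This is a version of the Laplace transform argument of Lukacs \cite{lukacs55}. Along the tilt, the cumulants obey a polynomial system in three variables, of the kind attached to the heat equation by Buchstaber and Bunkova \cite{bb}. The main step is to expand this system formally around an equilibrium. Two orders of the expansion force $\bB$ to average over groups of size two or three. Both sizes carry theta function solutions, and positivity rules out the second.

Section~\ref{sec:prelim} collects what we need about cumulants, and Section~\ref{sec:theta} introduces the theta laws. The characterizations are proved in Section~\ref{sec:char} and extended to more than two sums of squares in Section~\ref{sec:more}. Section~\ref{sec:other} shows by example that the classification changes without an intercept. We do not classify that case.

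\section{Basic facts about cumulants}\label{sec:prelim}
Throughout, $\bB$ is a symmetric $n\times n$ matrix, $\bC=\bI-\bB$, and
\[
    Q_1(x)=x^\top\bB x,\qquad Q_2(x)=x^\top\bC x.
\]
Projections are orthogonal, and Gaussian laws may be degenerate.

\begin{definition}
We say that $\bB$ \emph{splits} a probability measure $\mu$ on $\R^m$ if $\bX^\top\bB\bX$ and $\bX^\top\bC\bX$ are independent when the $n$ rows of $\bX$ are i.i.d.\ with law $\mu$.
\end{definition}

If $\bB$ splits $\mu$, then it splits every linear image of $\mu$. A projection splits every Gaussian law, since $\bB\bX$ and $\bC\bX$ are then independent. We use Craig's theorem in the following form: if $\bB$ splits a non-degenerate centred Gaussian law on $\R$, then $\bB\bC=0$.

\subsection{Quadratic tilting}
Let $H$ be a symmetric $m\times m$ matrix such that $e^{x^\top Hx}$ is $\mu$-integrable. The \emph{tilt} $\mu_H$ is the probability measure proportional to $e^{x^\top Hx}\mu(dx)$. Since
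\[
    \tr(H\bX^\top\bX)=\tr(H\bX^\top\bB\bX)+\tr(H\bX^\top\bC\bX),
\]
a matrix which splits $\mu$ also splits $\mu_H$. Tilts of Gaussian laws are Gaussian, and $\mu$ is a tilt of $\mu_H$. If $H$ is negative definite, then $\mu_H$ has an entire moment generating function.

For $m=1$, let $\kappa_j=\kappa_j(t)$ be the cumulants of $\mu_t$, $t<0$. They are real-analytic in $t$. The function $M(z,t)=\int e^{zx+tx^2}\mu(dx)$ solves $\partial_tM=\partial_z^2M$. Expanding the resulting equation for $\log M$ in powers of $z$ gives
\begin{equation}\label{eq:flow}
    \dot\kappa_j=\kappa_{j+2}+\sum_{i=0}^{j}\binom ji\kappa_{i+1}\kappa_{j+1-i},\qquad j\ge1.
\end{equation}
In particular,
\begin{align*}
    \dot\kappa_1&=\kappa_3+2\kappa_1\kappa_2, &
    \dot\kappa_2&=\kappa_4+2\kappa_1\kappa_3+2\kappa_2^2,\\
    \dot\kappa_3&=\kappa_5+2\kappa_1\kappa_4+6\kappa_2\kappa_3, &
    \dot\kappa_4&=\kappa_6+2\kappa_1\kappa_5+8\kappa_2\kappa_4+6\kappa_3^2.
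\end{align*}

\begin{lemma}\label{lem:gauss}
Let $\mu$ be a probability measure on $\R$ and let $J\subset(-\infty,0)$ be an open interval.
\begin{enumerate}
    \item[(a)] If $\kappa_3=\kappa_4=0$ on $J$, then $\mu$ is Gaussian.
    \item[(b)] Suppose that $\bB$ is not diagonal, $\tr(\bB\bC)=0$, and $\bB$ splits $\mu$. If $\kappa_1=0$ on $J$, for instance if $\mu$ is symmetric, then $\mu$ is a centred Gaussian law.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For $j\ge3$, every product in \eqref{eq:flow} has a factor with index between $3$ and $j+1$. By induction, $\kappa_j=0$ on $J$ for all $j\ge3$. So $\mu_t$ is Gaussian, and hence so is $\mu$.

(b) The equation for $\dot\kappa_1$ gives $\kappa_3=0$. Under $\mu_t$,
\[
    0=\cov(Q_1,Q_2)=\kappa_4\sum_iB_{ii}C_{ii}+2\kappa_2^2\tr(\bB\bC).
\]
As $\sum_iB_{ii}C_{ii}=\tr(\bB\bC)+\sum_{i\ne j}B_{ij}^2>0$, we get $\kappa_4=0$, and (a) applies.
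\end{proof}

\subsection{Admissible sequences}
We shall also need cumulant sequences that do not come from a measure. Let $\bB$ be a projection and let $R$ be a commutative unital real algebra. A sequence $(\kappa_j)_{j\ge1}$ in $R$ defines a linear map $\sE:\R[x]\to R$ through the formal identity $\sE e^{zx}=\exp\sum_j\kappa_jz^j/j!$. Put
\[
    \Lambda(s,t)=\sE^{\otimes n}\exp(sQ_1+tQ_2)\in R[[s,t]].
\]

\begin{definition}
The sequence $(\kappa_j)$ is \emph{admissible} for $\bB$ if $\partial_s\partial_t\log\Lambda=0$.
\end{definition}

Thus admissibility means that all mixed cumulants of $Q_1$ and $Q_2$ vanish. These are polynomials in the $\kappa_j$ with real coefficients. If $\int e^{\varepsilon x^2}\mu(dx)<\infty$ for some $\varepsilon>0$, then $\bB$ splits $\mu$ if and only if the cumulants of $\mu$ are admissible.

\begin{lemma}\label{lem:invariance}
If $(\kappa_j)$ is admissible, then so is $(a^j\kappa_j)$ for every $a\in R$. So is the sequence obtained by replacing $\kappa_2$ with any element of $R$.
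\end{lemma}
\begin{proof}
The first operation replaces $\Lambda(s,t)$ by $\Lambda(a^2s,a^2t)$. Adding $\sigma$ to $\kappa_2$ composes $\sE^{\otimes n}$ with $e^{\sigma\Delta/2}$, where $\Delta$ is the Laplacian on $\R^n$. For real $\sigma\ge0$, Gaussian integration over the ranges of $\bB$ and $\bC$ gives
\[
    e^{\sigma\Delta/2}e^{sQ_1+tQ_2}
    =(1-2\sigma s)^{-\frac12\tr\bB}(1-2\sigma t)^{-\frac12\tr\bC}
    \exp\Big(\frac{sQ_1}{1-2\sigma s}+\frac{tQ_2}{1-2\sigma t}\Big).
\]
Each coefficient in $s,t$ is polynomial in $\sigma$, so the identity holds for all $\sigma\in R$. Applying $\sE^{\otimes n}$ shows that $\Lambda$ remains a series in $s$ times a series in $t$.
\end{proof}

\section{Theta laws}\label{sec:theta}
For $t<0$, let $Y_t$ be a random variable on $4\Z+1$ with $\P(Y_t=y)\propto e^{ty^2}$.

\begin{definition}
A \emph{theta law} on $\R^m$ is the law of $Y_tv+Z$, where $t<0$, $v\in\R^m\setminus\{0\}$, and $Z$ is a centred Gaussian vector independent of $Y_t$.

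A \emph{pairing matrix} is a projection of $\R^n$ which, for each pair $\{i,j\}$ in a non-empty family of disjoint pairs, replaces $x_i$ and $x_j$ by their average, and which leaves the other coordinates unchanged.
\end{definition}

By Cram\'er's decomposition theorem, a theta law is not Gaussian. The next lemma contains the identity behind these laws, together with a signed companion that will appear in the converse.

\begin{lemma}\label{lem:comb}
Let $n=g\in\{2,3\}$, $\bB=\frac1g\bone\bone^\top$, and
\[
    \vartheta_g=\sum_{k\in\Z}(-1)^{gk}\delta_{2gk+1}.
\]
For $s,t<0$, the integral $\int e^{sQ_1+tQ_2}\,d\vartheta_g^{\otimes g}$ is a function of $s$ times a function of $t$.
\end{lemma}
\begin{proof}
Write $x_i=2gk_i+1$ and $N=\sum_ik_i$. The point $x$ has weight $(-1)^{gN}$, and $Q_1(x)=g(2N+1)^2$. Since $Q_2$ is invariant under translation along $\bone$, the sum $\Theta_N(t)$ of $e^{tQ_2(x)}$ over the points with a given $N$ depends only on $N$ modulo $g$. The integral is therefore
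\[
    \sum_{r\bmod g}A_r(s)\Theta_r(t),\qquad
    A_r(s)=\sum_{N\equiv r}(-1)^{gN}e^{sg(2N+1)^2}.
\]
The substitution $N\mapsto-1-N$ gives $A_{-1-r}=(-1)^gA_r$. Hence the integral equals $A_0(\Theta_0+\Theta_1)$ for $g=2$, and $A_0(\Theta_0-\Theta_2)$ for $g=3$.
\end{proof}

\begin{proposition}\label{prop:forward}
Every pairing matrix splits every theta law.
\end{proposition}
\begin{proof}
The law of $Y_t$ is the normalized tilt of $\vartheta_2$. By Lemma~\ref{lem:comb}, it is split by the average over one pair. Different pairs and unpaired coordinates are independent, so it is split by every pairing matrix.

Now write $\bX=yv^\top+\mathbf Z$, where the coordinates of $y$ are copies of $Y_t$ and the rows of $\mathbf Z$ are copies of $Z$. Given $y$, the matrices $\bB\bX$ and $\bC\bX$ are independent. The law of $\mathbf Z$ is invariant under orthogonal maps of $\R^n$. Hence the conditional laws of $\bX^\top\bB\bX$ and $\bX^\top\bC\bX$ depend only on $Q_1(y)$ and on $Q_2(y)$, respectively, and these two variables are independent.
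\end{proof}

\begin{remark}
Let $Z\sim N(0,\sigma)$ with variance $\sigma\ge1$. The density $f$ of $Y_t+Z$ is positive and analytic, and
\[
    (\log f)''(x)=-\sigma^{-1}+\sigma^{-2}\operatorname{Var}(Y_t\mid Y_t+Z=x).
\]
For fixed $t$, the conditional variance is bounded uniformly in $x$ and $\sigma$. So $f$ is log-concave for large $\sigma$.
\end{remark}

We record three properties that will help us recognize theta laws.

\begin{lemma}\label{lem:recognize}
\begin{enumerate}
    \item[(a)] A tilt of a theta law is a theta law.
    \item[(b)] Suppose that $\mu$ has an entire moment generating function and the same cumulants as $Y_tv$, $v\ne0$, in every order other than two. Then $\mu$ is a theta law.
    \item[(c)] We have $\E Y_t>0$ for all $t<0$, and $\kappa_3(Y_t)/\kappa_1(Y_t)^3$ takes every negative value as $t$ varies.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) A theta law is a linear image of a measure on $(4\Z+1)\times\R^d$ whose density is the exponential of a quadratic form in $(y,z)$. Tilting changes only this form, and finiteness of the total mass forces the new form to be negative definite. Completing the square in $z$ represents the tilted law as that of $Y_{t'}v'+Z'$. It is not Gaussian, so $v'\ne0$.

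(b) The characteristic function of $\mu$ is $w\mapsto\E e^{iY_tw^\top v}\,e^{-w^\top\Sigma w/2}$ for some symmetric $\Sigma$. The first factor has modulus one at some non-zero multiple of any given $w$. So $\Sigma$ is positive semi-definite.

(c) With $q=e^t$, Jacobi's identity gives
\[
    \sum_{y\in4\Z+1}yq^{y^2}=q\prod_{l\ge1}(1-q^{8l})^3>0.
\]
The ratio is therefore continuous in $t$, and it tends to $0$ as $t\to-\infty$. Put $b=-1/(2t)$ and $\varepsilon=e^{-\pi^2b/8}$. By Poisson summation, $\E e^{zY_t}$ is proportional to
\[
    e^{bz^2/2}\Big(1+2\sum_{l\ge1}\varepsilon^{l^2}\cos\frac{\pi l(bz-1)}2\Big).
\]
As $t\uparrow0$, this gives $\kappa_1\sim2\varepsilon(\pi b/2)$ and $\kappa_3\sim-2\varepsilon(\pi b/2)^3$. So the ratio tends to $-\infty$.
\end{proof}

\section{Characterization results}\label{sec:char}
\subsection{One column}\label{sec:one}
The real-valued case contains the main difficulty.

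\begin{theorem}\label{thm:one}
Let $\bB\ne\bI$ be a projection with $\bB\bone=\bone$, and let $\mu$ be any probability measure on $\R$. Then $\bB$ splits $\mu$ if and only if one of the following holds.
\begin{enumerate}
    \item[(a)] $\mu$ is Gaussian.
    \item[(b)] $\bB$ is a pairing matrix and $\mu$ is a theta law.
\end{enumerate}
\end{theorem}

Sufficiency has already been proved. For necessity, put $c_i=C_{ii}$. If $c_i=0$, then the $i$-th row of $\bC$ vanishes, and the $i$-th observation only adds an independent summand to $Q_1$. The joint Laplace transform shows that deleting such an observation does not affect independence. Since also $B_{ii}\ge1/n$, we may assume in this subsection that
\[
    0<c_i<1\qquad\text{for all }i.
\]
Define
\[
    S_j=\sum_ic_i^j,\qquad
    \lambda=\frac{2S_1}{S_1-S_2},\qquad
    \lambda'=\frac{2S_2}{S_2-S_3},
\]
so that $\lambda,\lambda'>2$, and
\[
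    \tau=\frac1{S_2-S_3}\sum_{i,j}\Big(4B_{ij}C_{ij}^2+2c_iB_{ij}c_j+4(1-c_i)C_{ij}c_j\Big).
\]

Every admissible sequence satisfies
\begin{equation}\label{eq:two}
    \kappa_4+\lambda\kappa_1\kappa_3=0,\qquad
    \kappa_6+\lambda'\kappa_1\kappa_5+\tau\kappa_3^2=0.
\end{equation}
To see this, take $\kappa_2=0$ by Lemma~\ref{lem:invariance}, and put $\tilde x=x-\kappa_1\bone$. Then
\[
    Q_2(x)=Q_2(\tilde x),\qquad Q_1(x)=Q_1(\tilde x)+2\kappa_1\bone^\top\tilde x+n\kappa_1^2.
\]
In the partition formula for cumulants of products, only blocks of size at least three contribute, and the indices in each block must agree. Hence
\begin{align*}
    \kappa(Q_1,Q_2)&=(S_1-S_2)\kappa_4+2S_1\kappa_1\kappa_3,\\
    \kappa(Q_1,Q_2,Q_2)&=(S_2-S_3)(\kappa_6+\tau\kappa_3^2)+2S_2\kappa_1\kappa_5.
\end{align*}
Here $\tau$ collects the ten partitions of three pairs into two triples. Four of them separate all three pairs, two separate only the pair belonging to $\bB$, and four separate only one of the pairs belonging to $\bC$. This proves \eqref{eq:two}.

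The first of three lemmas shows that \eqref{eq:flow} and \eqref{eq:two} leave only one shape parameter.

\begin{lemma}\label{lem:reduce}
Let $\kappa_j(t)$, $j\ge1$, be real-analytic functions on an open interval. Suppose that they satisfy \eqref{eq:flow}, form an admissible sequence for each $t$, and have $\kappa_1\ne0$. Put
\[
    y_1=1,\quad y_2=0,\quad y_j=\frac{\kappa_j}{\kappa_1^j}\ \ (j\ge3),\qquad
    \xi=y_3,\qquad \phi(z)=\sum_{j\ge1}\frac{y_jz^j}{j!}.
\]
\begin{enumerate}
    \item[(a)] If $\xi$ is constant, then
    \begin{equation}\label{eq:riccati}
        \phi''+\phi'^2=1+\xi z\phi'-\tfrac12(\lambda-2)\xi z^2.
    \end{equation}
    \item[(b)] If $\xi$ is not constant, then $y_j=p_j(\xi)$ for real polynomials $p_j$ depending only on $(\lambda,\lambda',\tau)$. They are given by $p_1=1$, $p_2=0$, $p_3=\xi$, $p_4=-\lambda\xi$ and
    \begin{equation}\label{eq:rec}
        p_{j+2}=Wp_j'+j\xi p_j-\sum_{i=0}^j\binom jip_{i+1}p_{j+1-i},\qquad j\ge3,
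    \end{equation}
    where $W$ is a real polynomial with $W(0)=0$ and $W'(0)\ne0$. The sequence $(p_j)$ is admissible over the polynomial ring $\R[\xi]$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\ge3$, the terms containing $\kappa_2$ in \eqref{eq:flow} add up to $2j\kappa_2\kappa_j$. They cancel when we differentiate $y_j$, which leaves
\begin{equation}\label{eq:normflow}
    \kappa_1^{-2}\dot y_j=y_{j+2}+\sum_{i=0}^j\binom jiy_{i+1}y_{j+1-i}-j\xi y_j,\qquad j\ge3.
\end{equation}
Also, $y_4=-\lambda\xi$ by \eqref{eq:two}.

(a) By induction in \eqref{eq:normflow}, all the $y_j$ are constant. The right side of \eqref{eq:normflow} is the coefficient of $z^j/j!$ in $\phi''+\phi'^2-\xi z\phi'$, and it vanishes for $j\ge3$. For $j=0,1,2$, these coefficients are $1$, $0$ and $(2-\lambda)\xi$.

(b) Differentiating the first equation of \eqref{eq:two} gives
\[
    \kappa_6+(2+\lambda)\kappa_1\kappa_5+(6+\lambda)\kappa_3^2+2\lambda\kappa_1^2\kappa_4=0.
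\]
Subtracting the second equation of \eqref{eq:two}, we obtain
\begin{equation}\label{eq:five}
    (2+\lambda-\lambda')y_5=2\lambda^2\xi-(6+\lambda-\tau)\xi^2.
\end{equation}
Since $\xi$ is not constant, $2+\lambda-\lambda'\ne0$. So $y_5=p_5(\xi)$ for a polynomial $p_5$ vanishing at $0$. The case $j=3$ of \eqref{eq:normflow} reads $\dot\xi=\kappa_1^2W(\xi)$, where $W=p_5-2\lambda\xi-3\xi^2$, and
\[
    W'(0)=\frac{2\lambda(\lambda'-2)}{2+\lambda-\lambda'}\ne0.
\]
Now \eqref{eq:normflow} gives $y_j=p_j(\xi)$ by induction. By Lemma~\ref{lem:invariance}, $(p_j(\xi))$ is admissible for an interval of values of $\xi$. The defining equations are polynomial, so they hold identically.
\end{proof}

When the $\kappa_j(t)$ are the cumulants of a tilted probability measure $\mu_t$, we have
\begin{equation}\label{eq:phi}
    \phi(z)=\log\int e^{zx/\kappa_1}\mu_t(dx)-\frac{\kappa_2z^2}{2\kappa_1^2}.
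\end{equation}
In that case $\phi$ is real-analytic on the whole real line. This is how the positivity of $\mu$ enters the proof.

\begin{lemma}\label{lem:constant}
For the tilts of a probability measure split by $\bB$, case \textup{(a)} of Lemma~\ref{lem:reduce} cannot occur with $\xi\ne0$.
\end{lemma}
\begin{proof}
Suppose that $\xi>0$, and put $h(s)=\phi'(-s)=1+\xi s^2/2+O(s^3)$. By \eqref{eq:riccati},
\[
    h'=h^2-1+\xi sh+\tfrac12(\lambda-2)\xi s^2.
\]
Thus $h>1$ and $h'\ge h^2-1$ for all $s>0$. So $h$ blows up in finite time, contrary to \eqref{eq:phi}.

Suppose that $\xi<0$. Let $\sigma>|\xi|$ solve $\sigma(\sigma+\xi)=\frac12(\lambda-2)|\xi|$, and put
\[
    \gamma=\xi+2\sigma>\sigma,\qquad a=(1+\sigma)/\gamma.
\]
By \eqref{eq:riccati}, the positive function $M(z)=\exp(\phi(z)+\sigma z^2/2)$ solves $M''=\gamma zM'+\gamma aM$. Integration by parts shows that the two functions
\[
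    \int_0^\infty e^{\pm zx}x^{a-1}e^{-x^2/(2\gamma)}\,dx
\]
form a basis of solutions. Letting $z\to\pm\infty$, we see that the coefficients $b_\pm$ of $M$ in this basis are non-negative. So $M$ is the moment generating function of the probability density
\[
    f(x)=b_{\operatorname{sgn}x}|x|^{a-1}e^{-x^2/(2\gamma)},
\]
which has variance $\sigma$. By Lemma~\ref{lem:invariance}, $\bB$ splits this law.

Let $r=\tr\bC$, and sample from $f$. Tilting $f$ by $e^{tx^2}$ only rescales it, and changes its variance to $\sigma/(1-2\gamma t)$. Using independence and $\bC\bone=0$, we get
\[
    \frac d{dt}\log\E e^{tQ_2}
    =\frac{\E\,Q_2e^{t(Q_1+Q_2)}}{\E\,e^{t(Q_1+Q_2)}}
    =\frac{r\sigma}{1-2\gamma t}.
\]
Hence $Q_2$ has a gamma law with shape $r\sigma/(2\gamma)$, and $\P(Q_2\le\varepsilon^2)$ is of exact order $\varepsilon^{r\sigma/\gamma}$ as $\varepsilon\to0$.

On the other hand, choose $r$ linearly independent columns of $\bC$, and condition on the observations belonging to the other columns. The event $Q_2\le\varepsilon^2$ confines the remaining $r$ observations to a cube of side $O(\varepsilon)$. An interval of that length has $f$-measure $O(\varepsilon^{\min(1,a)})$, uniformly in its position. Therefore $\sigma/\gamma\ge\min(1,a)$. This is false, since $\sigma/\gamma<1$ and $\sigma/\gamma<a$.
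\end{proof}

In the remaining case, admissibility is an identity in $\xi$. We may therefore test it near $\xi=0$, whether or not the tilts of $\mu$ approach that value.

\begin{lemma}\label{lem:design}
In case \textup{(b)} of Lemma~\ref{lem:reduce}, $\bB$ averages over the blocks of a partition of $\{1,\ldots,n\}$ into sets of a common size $g$, and $g\in\{2,3\}$.
\end{lemma}
\begin{proof}
\emph{Step 1: a formal solution.} Let $\omega=W'(0)$, and let $D=\omega q\,\frac d{dq}$ act on $\R[[q]]$. Consider the system
\[
    Dk_1=\eta k_1^3+2k_1k_2,\qquad
    Dk_2=(2-\lambda)\eta k_1^4+2k_2^2,\qquad
    D\eta=k_1^2W(\eta).
\]
Its right side vanishes at $(k_1,k_2,\eta)=(1,0,0)$, where the Jacobian is triangular with diagonal $(0,0,\omega)$. There is a power series solution with this constant term and with $\eta=q+O(q^2)$. Indeed, we take the coefficient of $q$ to be the eigenvector for $\omega$ with last entry $1$. The coefficient of $q^l$, $l\ge2$, is then determined recursively, because $l\omega$ is not an eigenvalue.

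Put $k_j=k_1^jp_j(\eta)$ for $j\ge3$. The sequence $(k_j)$ is admissible over $\R[[q]]$ by Lemma~\ref{lem:invariance}. By the system above and \eqref{eq:rec}, it satisfies \eqref{eq:flow} with $D$ in place of the time derivative. Choose $A\in1+q\R[[q]]$ with $DA=(k_2+k_1^2-1)A$, and set
\[
    M(z)=A\exp\sum_{j\ge1}\frac{k_jz^j}{j!}=\sum_{l\ge0}q^lM_l(z).
\]
Then $DM=M''-M$. So $M_0=e^z$ and $M_l''=(1+l\omega)M_l$. Define real linear functionals $\sE_l$ on $\R[x]$ by $\sE_le^{zx}=M_l(z)$. Thus $\sE_0=\delta_1$, and
\begin{equation}\label{eq:level}
    \sE_l[x^2p(x)]=(1+l\omega)\,\sE_l[p(x)]\qquad\text{for every polynomial }p.
\end{equation}

Write $sQ_1+tQ_2=s|x|^2+uQ_2(x-\bone)$ with $u=t-s$. By \eqref{eq:level},
\[
    e^{-ns}\Big(\sum_lq^l\sE_l\Big)^{\otimes n}e^{sQ_1+tQ_2}
    =1+qe^{\omega s}F_1(u)+q^2e^{2\omega s}F_2(u)+O(q^3),
\]
where
\begin{align*}
    F_1(u)&=\sum_i\sE_1e^{uc_i(x-1)^2},\\
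    F_2(u)&=\sum_i\sE_2e^{uc_i(x-1)^2}
    +\sum_{i<j}(\sE_1\otimes\sE_1)\,e^{u[c_i(x-1)^2+2C_{ij}(x-1)(y-1)+c_j(y-1)^2]}.
\end{align*}
By admissibility, $\partial_s\partial_t$ annihilates the logarithm of this series. The coefficients of $q$ and $q^2$ give
\begin{equation}\label{eq:orders}
    F_1''=\omega F_1',\qquad
    \big(F_2-\tfrac12F_1^2\big)''=2\omega\big(F_2-\tfrac12F_1^2\big)'.
\end{equation}

\emph{Step 2: the diagonal of $\bC$ is constant.} Let $e_j=\sE_1(x-1)^j$. For $j\ge1$, this is the coefficient of $q$ in $k_j$, so $e_4=-\lambda\ne0$. Equation \eqref{eq:level} and the first equation of \eqref{eq:orders} give
\begin{equation}\label{eq:linear}
    e_{j+2}+2e_{j+1}=\omega e_j\quad(j\ge0),\qquad
    S_{j+1}e_{2j+2}=\omega S_je_{2j}\quad(j\ge1).
\end{equation}
Let $c=\max_ic_i$. The second relation shows that $e_{2j}\ne0$ for $j\ge1$ and that $e_{2j+2}/e_{2j}\to\omega/c$. The first relation at index $2j$ then gives
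\[
    e_{2j+1}/e_{2j}\to\zeta:=\tfrac12(\omega-\omega/c).
\]
At index $2j+1$, it gives $(\zeta+2)\omega/c=\omega\zeta$ in the limit. Therefore
\begin{equation}\label{eq:zeta}
    \zeta=-\frac2{1-c},\qquad \omega=c\zeta^2=\zeta^2+2\zeta.
\end{equation}
The characteristic roots of the first recurrence are thus $\zeta$ and $-c\zeta$, and $e_j=w\zeta^j+w'(-c\zeta)^j$ for some reals $w,w'$. The second relation in \eqref{eq:linear} becomes
\[
    (w+w'c^{2j})\sum_ic_i^j=Kc^j,\qquad j\ge1,
\]
with $K\ne0$. Geometric sequences with distinct positive ratios are linearly independent. Looking at the smallest ratio, $c^2\min_ic_i$, we find $w'=0$. It follows that $c_i=c$ for all $i$, and that $\sE_1=w\delta_{1+\zeta}$ with $w\ne0$.

\emph{Step 3: the entries of $\bB$ are non-negative.} Put $\rho=\sqrt{1+2\omega}$. By \eqref{eq:level}, $\sE_2=w_+\delta_\rho+w_-\delta_{-\rho}$ for some reals $w_\pm$. Since $F_1=nwe^{\omega u}$, the second equation of \eqref{eq:orders} says that
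\[
    w^2\sum_{i<j}e^{2\zeta^2(c+C_{ij})u}+nw_+e^{c(\rho-1)^2u}+nw_-e^{c(\rho+1)^2u}
\]
is a linear combination of $1$ and $e^{2\omega u}$. The terms of the first sum have the same sign and cannot cancel one another. Hence, for all $i\ne j$,
\begin{equation}\label{eq:four}
    2\zeta^2(c+C_{ij})\in\{0,\ 2c\zeta^2,\ c(\rho-1)^2,\ c(\rho+1)^2\}.
\end{equation}
By \eqref{eq:zeta}, $\rho^2<2(1+\omega)=2(|\zeta|-1)^2$, and so $\rho+1<\sqrt2\,|\zeta|$. The largest of the four numbers in \eqref{eq:four} is therefore $2c\zeta^2$. This means that $B_{ij}=-C_{ij}\ge0$ for all $i\neq j$.

\emph{Step 4: the size of the blocks.} Because $\bB\bone=\bone$,
\[
    Q_2(x)=\sum_{i<j}B_{ij}(x_i-x_j)^2.
\]
So the range of $\bB$ consists of the vectors that are constant on the components of the graph $\{B_{ij}>0\}$, and $\bB$ averages over these components. By Step~2, they all have the size $g=1/(1-c)\ge2$. Thus $\zeta=-2g$ and $\rho^2=1+8g(g-1)$.

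For $i,j$ in the same block, the left side of \eqref{eq:four} is $8g(g-2)$. If $g\ge3$, this is neither $0$ nor $2c\zeta^2$, so $(\rho\pm1)^2=8g^2(g-2)/(g-1)$ for one choice of sign. Substituting the value of $\rho^2$ gives
\[
    \rho=1+\frac{4g}{g-1}\le7.
\]
But $\rho^2=1+8g(g-1)>49$ when $g>3$. Hence $g\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Suppose that $\bB$ splits a non-Gaussian law $\mu$, and let $\kappa_j(t)$ be the cumulants of $\mu_t$. If $\kappa_3$ vanished identically, then so would $\kappa_4$ by \eqref{eq:two}, contrary to Lemma~\ref{lem:gauss}. If $\kappa_1$ vanished identically, then so would $\kappa_3$ by \eqref{eq:flow}. By analyticity, there is an interval on which $\kappa_1\kappa_3\ne0$. By Lemma~\ref{lem:constant}, case (b) of Lemma~\ref{lem:reduce} holds there. By Lemma~\ref{lem:design}, $\bB$ averages over blocks of size $g\in\{2,3\}$.

For these matrices, whatever the number of blocks,
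\[
    \lambda=\lambda'=2g,\qquad \tau=2g+\frac{4g}{g-1}=12.
\]
So the $p_j$ depend only on $g$, and \eqref{eq:two} and \eqref{eq:five} give
\[
    p_4=-2g\xi,\qquad p_5=4g^2\xi+(3-g)\xi^2.
\]

To identify the remaining $p_j$, we use the signed measure $\vartheta_g$. As $t\to-\infty$, locally uniformly in $z$,
\[
    \int e^{zx+tx^2}\vartheta_g(dx)
    =e^{z+t}\Big(1+e^{4g(g-1)t}\big((-1)^ge^{-2gz}+o(1)\big)\Big).
\]
Its normalized tilts are therefore defined for $t$ near $-\infty$, with $\kappa_1\ne0$ and with $\xi$ non-zero and non-constant. Their cumulants satisfy \eqref{eq:flow}, and by Lemma~\ref{lem:comb} they are admissible for a single block. By Lemma~\ref{lem:reduce}, they are described by the same polynomials $p_j$.

The integral above is $e^{z+t}$ times a Jacobi theta function of an affine function of $z$. Its second logarithmic derivative in $z$ is thus of the form $\mathrm{const}-\wp(z-z_0)$, where $\wp$ is a Weierstrass function \cite[Chapters~XX--XXI]{ww}. Since $\wp'''=12\wp\wp'$, the function $U=\phi''$ satisfies $U'''=(\alpha-12U)U'$ for a constant $\alpha$. At $z=0$, the values of $U,U',U'',U'''$ are $0,\xi,p_4,p_5$. Hence $\alpha=4g^2+(3-g)\xi$, and two integrations give
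\begin{equation}\label{eq:cubic}
    U'^2=(\xi-2gU)^2+(3-g)\xi U^2-4U^3.
\end{equation}
Each Taylor coefficient of \eqref{eq:cubic} is a polynomial identity in $\xi$ that holds on an interval, and hence for all $\xi$.

We return to $\mu_t$, for one $t$ with $\kappa_1\kappa_3\ne0$. Its function $U=\phi''$ satisfies \eqref{eq:cubic}, and it is real-analytic on $\R$ by \eqref{eq:phi}. Suppose that $g=3$, or that $g=2$ and $\xi>0$. For $U\le0$, the right side of \eqref{eq:cubic} is then strictly positive and at least $4|U|^3$. Now $U(0)=0$ and $U'(0)=\xi\ne0$. In the direction in which $U$ initially decreases, it therefore keeps decreasing and reaches $-\infty$ at a finite point. This is impossible.

So $g=2$ and $\xi<0$. After the deleted observations are restored, $\bB$ is a pairing matrix. By Lemma~\ref{lem:recognize}(c), some $Y_s$ has the same value of $\xi$ as $\mu_t$. Lemma~\ref{lem:reduce}(b) applies to the family $(Y_s)_{s<0}$, so the two laws have the same $y_j$ for all $j$. Choosing $v$ to match the means, we see that $\mu_t$ and $Y_sv$ have the same cumulants in every order other than two. By parts (b) and (a) of Lemma~\ref{lem:recognize}, $\mu_t$ and $\mu$ are theta laws.
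\end{proof}

The choice $\bB=\frac1n\bone\bone^\top$ gives the following sharp form of Geary's theorem.

\begin{corollary}\label{cor:geary}
Let $X_1,\ldots,X_n$ be i.i.d.\ real random variables with sample mean $\bar X$.
\begin{enumerate}
    \item[(a)] For $n\ge3$, $|\bar X|$ and $\sum_i(X_i-\bar X)^2$ are independent if and only if $X_1$ is Gaussian.
    \item[(b)] $|X_1+X_2|$ and $|X_1-X_2|$ are independent if and only if $X_1$ is Gaussian or has a theta law.
\end{enumerate}
\end{corollary}

\subsection{Several columns}
We now allow rows in $\R^m$, with arbitrary dependence within a row.

\begin{theorem}\label{thm:main}
Let $\bB\ne\bI$ be symmetric with $\bB\bone=\bone$, and let $\mu$ be a probability measure on $\R^m$. Assume that $\bB$ is a projection or that $\mu$ is not concentrated on an affine line. Then $\bB$ splits $\mu$ if and only if one of the following holds.
\begin{enumerate}
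    \item[(a)] $\bB$ is a projection and $\mu$ is Gaussian.
    \item[(b)] $\bB$ is a pairing matrix and $\mu$ is a theta law.
\end{enumerate}
\end{theorem}
\begin{proof}
Only necessity remains. Let $H$ be negative definite. We view the cumulants of $\mu_H$ as symmetric multilinear forms, and write $\kappa_j(u)$ for $\kappa_j(u,\ldots,u)$. Since $\bC\bone=0$, the covariance of $u^\top\bX^\top\bB\bX u'$ and $w^\top\bX^\top\bC\bX w'$ under $\mu_H$ is
\begin{multline*}
    \kappa_4(u,u',w,w')\sum_iB_{ii}C_{ii}
    +\tr(\bB\bC)\big[\kappa_2(u,w)\kappa_2(u',w')+\kappa_2(u,w')\kappa_2(u',w)\big]\\
    +\tr(\bC)\big[\kappa_1(u)\kappa_3(u',w,w')+\kappa_1(u')\kappa_3(u,w,w')\big].
\end{multline*}
This expression vanishes. From its value at $(u,w,u,w)$, subtract the average of its values at $(u,u,w,w)$ and $(w,w,u,u)$. We get
\[
    \tr(\bB\bC)\big[\kappa_2(u)\kappa_2(w)-\kappa_2(u,w)^2\big]=0.
\]
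Under either assumption of the theorem, $\tr(\bB\bC)=0$, and so $\tr\bC=\tr\bC^2>0$. Comparing the values at $(u,u,w,w)$ and $(w,w,u,u)$ now gives
\[
    \kappa_1(u)\kappa_3(u,w,w)=\kappa_1(w)\kappa_3(u,u,w).
\]
Differentiating in $w$ at $w=u$ yields $\kappa_1(u)\kappa_3(u,u,\cdot)=\kappa_3(u)\kappa_1(\cdot)$. In other words, $\kappa_3(u)/\kappa_1(u)^3$ has zero gradient wherever it is defined. So, if the mean of $\mu_H$ is non-zero,
\begin{equation}\label{eq:rankone}
    \kappa_3(u)=\xi(H)\,\kappa_1(u)^3\qquad\text{for all }u\in\R^m,
\end{equation}
with $\xi(H)$ continuous in $H$.

We first show that $\bB$ is a projection when $\mu$ is not concentrated on a line. Choose $H$ for which the mean of $\mu_H$ is non-zero, or any $H$ if there is no such choice. The covariance has rank at least two, so there is a vector $u$ with $\kappa_1(u)=0$ and $\kappa_2(u)>0$. Let $f(t)$ be the mean of $u^\top x$ under $\mu_{H+tuu^\top}$. We claim that $f=0$ near $t=0$. This is clear if all the tilted means vanish. Otherwise, \eqref{eq:flow} and \eqref{eq:rankone} give
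\[
    \dot f=\big(\xi f^2+2\kappa_2(u)\big)f,\qquad f(0)=0,
\]
and the claim follows. By Lemma~\ref{lem:gauss}(b), $u^\top x$ is a non-degenerate centred Gaussian variable under $\mu_H$. Craig's theorem gives $\bB\bC=0$.

Now suppose that $\mu$ is not Gaussian, and fix $H$. Under $\mu_H$, some functional $u^\top x$ has a non-zero cumulant of order at least three, and so do all nearby functionals. By Theorem~\ref{thm:one}, $\bB$ is a pairing matrix and all these functionals have theta laws. In particular, their means are non-zero. By \eqref{eq:rankone}, they share the value $\xi=\xi(H)$, which is that of some $Y_s$. With the polynomials $p_j$ for $g=2$, we conclude that
\[
    \kappa_j(w)=p_j(\xi)\kappa_1(w)^j,\qquad j\ge3,
\]
for $w$ near $u$, and hence for all $w$. Let $v$ be the mean of $\mu_H$ divided by $\E Y_s$. Then $\mu_H$ and $Y_sv$ have the same cumulants in every order other than two. By Lemma~\ref{lem:recognize}, $\mu$ is a theta law.
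\end{proof}

\begin{remark}
Exchanging $\bB$ and $\bC$ gives the corresponding results for $\bB\ne0$ with $\bB\bone=0$.
\end{remark}

\subsection{Implications for free Poisson thinning}
The random matrices in \cite{mukherjee} have independent entries. For i.i.d.\ entries and at least two columns, symmetrization makes the problem much easier, and no intercept is needed.

\begin{proposition}\label{prop:entries}
Let $\bX$ have $m\ge2$ columns and i.i.d.\ non-degenerate entries. Let $\bB$ be symmetric and not diagonal, with eigenvalues in $[0,1]$. Then $\bX^\top\bB\bX$ and $\bX^\top\bC\bX$ are independent if and only if $\bB$ is a projection and the entries are Gaussian.
\end{proposition}
\begin{proof}
Assume independence, and tilt by $H=-\bI$. The entries remain i.i.d., now with all moments. For two columns $x$ and $y$,
\[
    0=\cov(x^\top\bB y,x^\top\bC y)=\kappa_2^2\tr(\bB\bC)+2\kappa_1^2\kappa_2\,\bone^\top\bB\bC\bone.
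\]
Since $\bB\bC$ is positive semi-definite, it vanishes. The coordinates of $x-y$ have a symmetric law split by $\bB$, which is Gaussian by Lemma~\ref{lem:gauss}(b). By Cram\'er's theorem, the tilted entries are Gaussian, and hence so are the original ones. The converse was noted in Section~\ref{sec:prelim}.
\end{proof}

Thus, for such matrices, exact independence at a single size forces Gaussian entries, although asymptotic freeness does not distinguish the entry distributions allowed in \cite[Proposition~3.8]{mukherjee}.

\section{More than two sums of squares}\label{sec:more}
An analysis-of-variance table usually has several lines. Their joint independence can be classified as well.

\begin{theorem}
Let $\bB_1,\ldots,\bB_k$, $k\ge2$, be non-zero projections with $\sum_l\bB_l=\bI$ and $\bB_1\bone=\bone$. Let $\bX$ have i.i.d.\ rows with law $\mu$. The matrices $\bX^\top\bB_l\bX$, $1\le l\le k$, are jointly independent if and only if one of the following holds.
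\begin{enumerate}
    \item[(a)] $\mu$ is Gaussian.
    \item[(b)] $\mu$ is a theta law, $\bB_1$ is a pairing matrix, and the range of each $\bB_l$, $l\ge2$, is spanned by some of the contrasts $e_i-e_j$, where $\{i,j\}$ is a pair of $\bB_1$ and $(e_i)$ is the standard basis.
\end{enumerate}
\end{theorem}
\begin{proof}
Case (a) is sufficient by Cochran's theorem. Case (b) is sufficient by Proposition~\ref{prop:forward}, applied to each pair separately.

Conversely, assume joint independence and suppose that $\mu$ is not Gaussian. Then $\bB_1$ splits $\mu$. By Theorem~\ref{thm:main}, $\bB_1$ is a pairing matrix and $\mu$ is the law of some $Y_tv+Z$. Put $x=\bX v$. The normalized contrasts form an orthonormal basis of $\ker\bB_1$. The coordinates $(x_i-x_j)/\sqrt2$ in this basis are i.i.d., symmetric and non-Gaussian. For $l\ge2$, the matrix of $\bB_l$ in this basis is a projection that splits their law. By Lemma~\ref{lem:gauss}(b), it is diagonal.
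\end{proof}

\section{Variants without an intercept}\label{sec:other}
For one column, both the list of exceptional designs and the list of laws can change when $\bone$ is not an eigenvector of $\bB$.

\subsection{Another projection that splits the theta laws}
Let $n=4$, $b=(1,1,1,-1)^\top$ and $\bB=\frac14bb^\top$. For $x\in(4\Z+1)^4$, put $y=(x_1,x_2,x_3,-x_4)$ and $T=\sum_iy_i\in4\Z+2$. Then $Q_1=T^2/4$ and $Q_2=\sum_i(y_i-\bar y)^2$.

Let $\Theta_T(t)$ be the sum of $e^{tQ_2}$ over the points with a given $T$. The maps $y\mapsto y+4\bone$ and $y\mapsto2\bone-y$ show that $\Theta_T=\Theta_{T+16}=\Theta_{8-T}$. Hence $\Theta_T+\Theta_{-T}=\Theta_2+\Theta_{-2}$ for every $T$, and $\sum_xe^{sQ_1+tQ_2}$ factorizes. As in Proposition~\ref{prop:forward}, it follows that $\bB$ splits every theta law.

\subsection{A weight that is not idempotent}
Let $\mu$ have density $x^2e^{-x^2/2}/\sqrt{2\pi}$, and let $P$ be a rank-one projection of $\R^2$ with $P_{12}^2=1/12$. For $s,t<0$, put $a=1-2s$, $b=1-2t$ and $A=aP+b(\bI-P)$. For $\bB=P$, Gaussian integration gives
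\[
    \E e^{sQ_1+tQ_2}=\frac{A_{11}A_{22}+2A_{12}^2}{(\det A)^{5/2}}
    =(ab)^{-5/2}\Big(\frac{a+b}2\Big)^2.
\]
For the $1\times1$ matrix $\bB=\frac12$, the same expectation is $\big(\frac{a+b}2\big)^{-3/2}$. So, for the $10\times10$ matrix
\[
    \bB=P\oplus P\oplus P\oplus\tfrac12\bI_4,
\]
it equals $(ab)^{-15/2}$. The two forms are independent $\chi^2_{15}$ variables, although $\bB$ is not idempotent and $\mu$ is neither Gaussian nor a theta law.

We leave two questions about a single column open. We do not know whether a non-diagonal projection can split a law other than a Gaussian or a theta law. Nor do we know whether idempotency can be dropped from Theorem~\ref{thm:one} for non-degenerate $\mu$.

\end{document}
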